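\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\declaretheorem{theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Graphical One-Sided Markets of Degree Three and Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a graphical one-sided market every player receives one item, and her
utility depends on that item and on who holds the adjacent items. If the
weighted graph on the players is symmetric, a 2-stable allocation exists.
Massand and Simon proved that finding one is PLS-complete for player graphs
of maximum degree six. We lower the degree to four, while retaining uniform
valuation, non-negative weights and a complete bipartite item graph. For
uniform valuation and complete bipartite item graphs, four is the threshold:
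at degree three, every sequence of mutually profitable exchanges among $n$
players stops after $O(n^2)$ steps. We then examine the two assumptions
behind this bound. With uniform valuation and an arbitrary item graph, such
sequences can be exponentially long at degree three. With arbitrary
valuations and a complete bipartite item graph, finding a 2-stable
allocation is PLS-complete at degree three.
\end{abstract}

\section{Introduction}

When houses, offices or seats are handed out, the recipients usually care
about their neighbours as well as about what they receive. An allocation is
unlikely to last if two of them would both profit from trading places. In
the housing market of Shapley and Scarf \cite{SS74}, where only one's own
item matters, an allocation without such a pair is easy to compute. With
externalities, each trade changes the utilities of bystanders and may give
rise to further trades.

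Massand and Simon \cite{MS19} model this situation with two graphs. A
weighted \emph{player graph} records how much the players care about each
other, and an \emph{item graph} records which items are adjacent. For
symmetric weights they show that a 2-stable allocation exists and that
finding one is PLS-complete. Their hard instances have uniform valuation,
non-negative weights, a complete bipartite item graph and a player graph of
maximum degree six. They give a polynomial algorithm for uniform valuation
and degree two, and ask whether Poljak's local linear programs \cite{Pol95}
extend it to degree three.

In this paper we show that their hardness theorem holds at degree four, with
all the other restrictions on the instance in place (Theorem~\ref{thm:four}).
For uniform valuation, we also answer their question about local linear
programs. If the item graph is complete bipartite, the method can be made to
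bound all improvement paths at degree three by $O(n^2)$
(Theorem~\ref{thm:three}), so no gap remains for this class. For arbitrary
item graphs there is no polynomial bound on improvement paths at degree three
(Theorem~\ref{thm:long}). Finally, if valuations are unrestricted, the problem
is PLS-complete at degree three (Theorem~\ref{thm:val}).

The closest later result is due to Ishizuka \cite{Ish23}, who reaches degree
five in an extended model where players may be paid for an exchange. Our
results use no payments. With uniform valuation the model coincides with
hedonic seat arrangement, studied by Bodlaender et al.\ \cite{BHJ20} and by
Ceylan, Chen and Roy \cite{CCR23}, so Theorems~\ref{thm:four}--\ref{thm:long}
apply there too. Bullinger and Suksompong \cite{BS22} consider a variant in
which influence decays with distance.

The reductions in \cite{MS19,Ish23} start from local max-cut. Sch\"affer and
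Yannakakis \cite{SY91} proved this problem PLS-complete, and Els\"asser and
Tscheuschner \cite{ET11} did so for degree five. We need degree four, together
with control over where the vertices of degree four lie, and therefore reduce
directly from the circuit problem of \cite{JPY88}. Several ingredients come
from earlier work. Circuits were embedded in graphs of degree four by Monien
and Tscheuschner \cite{MT10}, and lightly weighted circuits steer indifferent
vertices in \cite{ET11}. Our use of one certified bit for each digit of the
objective resembles the reduction of Skopalik and V\"ocking \cite{SV08}.
Representing a vertex by two players joined by a heavy edge is the idea of
\cite{MS19}. Exponentially long local search at degree three is known for
Boolean constraint problems with vertex weights; see \cite{HHH26}.

\section{The Model}

We follow the terminology of \cite{MS19}. An instance of the symmetric
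\emph{graphical matching problem} has a set $N$ of $n$ players and a set $A$
of $n$ items. The player graph $G=(N,\tau,w)$ and the item graph
$H=(A,\lambda)$ are simple and undirected. Edges of $G$ have real weights
$w_{i,j}$, and we put $w_{i,j}=0$ for non-edges. Player $i$ has a valuation
$v_i:A\to\mathbb{R}_{\ge0}$. The valuation is \emph{uniform} if all the
numbers $v_i(a)$ are equal. The \emph{degree} of an instance is the maximum
degree of $G$. In statements about computation, numbers are integers written
in binary.

An \emph{allocation} is a bijection $\pi:N\to A$. It gives player $i$ the
utility $u_i(\pi)=v_i(\pi(i))+r_i(\pi)$, where $r_i(\pi)$ is the sum of
$w_{i,j}$ over all $j$ with $\{\pi(i),\pi(j)\}\in\lambda$. Two players form a
\emph{blocking pair} if exchanging their items strictly increases both
utilities, and $\pi$ is \emph{2-stable} if it has no blocking pair. An
\emph{improvement path} is a maximal sequence of such exchanges. Every one of
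them increases $\sum_i(v_i(\pi(i))+u_i(\pi))$, so finding a 2-stable
allocation is in PLS \cite{MS19}.

Suppose that $H$ is complete bipartite with sides $L$ and $R$. We call $H$
\emph{balanced} if $|L|=|R|$. A player is on the side of her item, and an edge
of $G$ is \emph{cut} if its ends are on different sides. The \emph{gain}
$\Delta_i$ of player $i$ is the weight of her uncut edges minus the weight of
her cut edges. If players $i$ and $j$ on opposite sides exchange items, an
edge between them stays cut. Hence
\begin{equation}\label{eq:swap}
r_i \text{ changes by } \Delta_i+w_{i,j}.
\end{equation}

\begin{example}\label{ex:path}
{\rm Let $G$ be the path $1,2,3,4$ with weights $1,3,1$, let $H=K_{2,2}$, and
let the valuation be uniform. Place players $1,2$ on $L$ and players $3,4$ on
$R$. Then $\Delta_2=\Delta_3=-2$, so neither $2$ nor $3$ would want to change
sides alone. They still form a blocking pair, since an exchange raises both
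their utilities by $1$.}
\end{example}

\section{Stability under Uniform Valuation}

A player who wants to change sides needs someone who wants to move the other
way. The reduction of \cite{MS19} supplies such a partner to every player at
the cost of one edge. We show that in a suitably built instance the players
of highest degree can do without this edge. Full proofs of all theorems are
in the Appendix.

\begin{restatable}{theorem}{thmFour}\label{thm:four}
For symmetric instances of degree at most four with uniform valuation,
non-negative weights and a balanced complete bipartite item graph, finding a
2-stable allocation is PLS-complete.
\end{restatable}

\begin{proof}[Proof sketch]
From a circuit we build a weighted network of degree four whose stable states
reveal a local optimum of the circuit. Its vertices of degree four are
pairwise non-adjacent. Each vertex is represented by two players, and these
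are joined by a heavy edge only if the vertex has degree at most three. A
counting argument, which uses exchanges like the one in
Example~\ref{ex:path}, shows that a 2-stable allocation nevertheless puts the
two players of every vertex on opposite sides. It then encodes a stable state.
\end{proof}

Can the degree be lowered once more for these item graphs? Poljak \cite{Pol95}
showed that moving one vertex at a time across a cut of a cubic graph stops
improving after $O(n^2)$ steps. Example~\ref{ex:path} shows that his theorem
does not cover exchanges between adjacent players. Each of these imposes an
additional inequality on four edge weights, and we show how to accommodate
all of them.

\begin{restatable}{theorem}{thmThree}\label{thm:three}
In a symmetric instance of degree at most three with uniform valuation and a
complete bipartite item graph, every improvement path has length $O(n^2)$.
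The weights may have either sign and the sides may have any sizes.
\end{restatable}

\begin{proof}[Proof sketch]
We split the weights into non-negative parts such that the total profit of
any blocking pair is a non-negative combination of parts. The parts satisfy a
linear system with at most two occurrences of each unknown. This system has a
solution in integers of size $O(n)$ with the same support, which yields a
potential of range $O(n^2)$.
\end{proof}

\begin{corollary}
For symmetric instances of degree at most $d$ with uniform valuation and a
complete bipartite item graph, a 2-stable allocation can be found in
polynomial time if $d\le3$, and finding one is PLS-complete if $d\ge4$.
\end{corollary}

At degree two, the potential of \cite{MS19} has polynomial range for every
item graph. At degree three no such potential exists in general, whether it
is obtained from local linear programs or otherwise.

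\begin{restatable}{theorem}{thmLong}\label{thm:long}
For every $k\ge1$ there is a symmetric instance of degree three with $10k+2$
players, uniform valuation and non-negative weights that has an improvement
path of length at least $2^k$.
\end{restatable}

\section{Stability under General Valuations}

We now return to complete bipartite item graphs and drop the other assumption
of Theorem~\ref{thm:three}.

\begin{restatable}{theorem}{thmVal}\label{thm:val}
For symmetric instances of degree at most three with arbitrary valuations,
non-negative weights and a balanced complete bipartite item graph, finding a
2-stable allocation is PLS-complete.
\end{restatable}

\begin{proof}[Proof sketch]
We use the network of Theorem~\ref{thm:four} again. Valuations group the
players into couples that trade only internally, and they replace the edges
that carry constants. One kind of vertex of degree four is left. Its edges
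can be divided between the two members of a couple so that, in the situations
needed by the reduction, both want to move.
\end{proof}

\section{Conclusions}

For symmetric instances with uniform valuation and a complete bipartite item
graph, we have classified the complexity of finding a 2-stable allocation for
every degree. With general valuations, hardness holds at degree three. Two
cases remain open. The first is degree three with uniform valuation and an
arbitrary item graph, where Theorem~\ref{thm:long} excludes a polynomial bound
on all improvement paths but does not exclude a polynomial algorithm. The
second is degree two with general valuations. We also do not claim that our
reductions are tight in the sense of \cite{SY91}.

\appendix
\section*{Appendix}

Both hardness proofs reduce from \textsc{CircuitFlip}, which is PLS-complete
\cite{JPY88}. An instance is a Boolean circuit $f:\{0,1\}^k\to\{0,1\}^m$ whose
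output is read as a binary number with $f_1$ most significant. The task is to
find a \emph{local optimum}, that is, an input whose value cannot be increased
by flipping one bit. Let $S(z)$ be the first better neighbour of $z$ if there
is one, and $z$ otherwise. We begin with the network shared by the two proofs.

\paragraph{Networks.}
A \emph{network} is a graph with positive integer weights in which every edge
is either \emph{plain} or \emph{negating}. A \emph{state} gives every vertex a
value in $\{0,1\}$, and we use the same letter for a vertex and its value.
Along a plain edge a vertex \emph{sees} the value of the other end, and along
a negating edge it sees the complement. A state is \emph{stable} if every
vertex sees its own value on at least half of its incident weight.

Our network has a reference vertex $o$ of degree one. Complementing all values
preserves stability, so we always take $o=0$. Every other vertex $v$ is of one
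of the following six kinds. In the rules, the name of an edge stands for the
value that $v$ sees along it.

\begin{itemize}
\item A \emph{copy} has an input $x$ of weight $a$ and one or two outputs of
total weight less than $a$. Rule: $v=x$.
\item A \emph{gate} has an input $x$ of weight $a$, an output of weight less
than $a$, and two edges of equal weight $K\ge a$. One of these is a second
input $p$ and the other shows the constant $0$. Rule: $v=x\wedge p$.
\item A \emph{switch} has an input $x$ of weight $b+1$ and three edges of
weight $b$, namely $q_0$, $q_1$ and one showing the constant $1$. Rule: $v=x$,
unless $x=0$ and $q_0=q_1=1$.
\item A \emph{valve} has two edges of equal weight, called its \emph{ends},
and a \emph{guide} $e$ of weight $1$. Rule: $v=e$ if at least one end
equals $e$.
\item A \emph{pump} has a \emph{feedback} of weight $a$, a \emph{guide} $e$ of
weight $c$ and an output of weight less than $a+c$. Rule: $v=e$ if the
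feedback equals $e$.
\item A \emph{cell} has a \emph{predecessor} $x$ of weight $a$, a
\emph{successor} of weight $a'<a$, and two edges of equal weight $K\le a'$: a
plain edge to a valve $p_1$ and a negating edge to a valve $p_0$. Rule: $v=x$
if the successor equals $x$, or if both $p_0$ and $p_1$ have value $0$.
\end{itemize}

A state is \emph{regular} if $o=0$ and all rules hold. The value of a vertex
is passed to its users through a tree of copies, with negating edges where the
complement is wanted. The constants are supplied in this way from $o$. An edge
that joins a valve directly to a switch, gate or cell is a \emph{link}. All
other edges belong to trees of copies and are called \emph{wires}; they are
directed away from the source of the tree. We insert enough copies that
\emph{every copy has at most one neighbour that is not a copy}. Gates and
copies realise any Boolean circuit, and the circuit is evaluated correctly in
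a regular state.

\begin{lemma}\label{lem:rules}
Whenever a rule prescribes a value, the vertex sees that value on more than
half of its incident weight. In particular, stable states are regular.
\end{lemma}
\begin{proof}
This is immediate for copies, so the constants are correct in a stable state.
It is also immediate for valves and pumps. A gate with $p=0$ sees $0$ on
weight at least $2K\ge 2a$, and its other two edges weigh less than $2a$. If
$p=1$, the edges of weight $K$ cancel and $x$ outweighs the output. Outside
the exceptional case, a switch sees $x$ on weight at least $2b+1$ out of
$4b+1$. For a cell, the first case follows from $a+a'>2K$. In the second case
the edges of weight $K$ cancel and $a>a'$.
\end{proof}

\paragraph{Tests.}
A \emph{test} has an input $x$ and reads a bit $g$. Write $g^1=g$ and
$g^0=\neg g$. The test contains a switch $s$ with input $x$ and, for each
$\beta\in\{0,1\}$, the following vertices:
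\begin{itemize}
\item a valve $q_\beta$ with guide $x$, linked to $s$ and to $h_\beta$ with
weight $b$;
\item a gate $h_\beta=q_\beta\wedge p_\beta$ with $a=b$ and $K=2b$, called a
\emph{head};
\item a valve $p_\beta$ with guide $e_\beta=x\wedge\neg h_\beta$ and ends of
weight $2b$. One end is the link to $h_\beta$. The other, the \emph{data
edge}, shows $g^\beta$.
\end{itemize}
The guide $e_\beta$ is computed by a further gate. If $g$ is a cell, the data
edges are its two edges of weight $K$. Otherwise they are wires. The outputs
of the test are the values $h_0$ and $h_1$. The test is \emph{idle} if $x=0$.

\begin{lemma}\label{lem:test}
In a regular state, $h_\beta=x\wedge g^\beta$ for $\beta=0,1$. If the test is
idle, then $p_0=p_1=0$.
\end{lemma}
\begin{proof}
If $h_\beta=1$, then $p_\beta=1$ and $e_\beta=0$, so the rule of $p_\beta$
forces $g^\beta=1$. In particular, at most one head has value $1$.

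Let $x=0$, so that all four guides are $0$. Choose $\beta$ with $h_\beta=0$.
The rules give, in this order, $q_\beta=0$, $s=0$, $q_0=q_1=0$, $h_0=h_1=0$
and $p_0=p_1=0$.

Let $x=1$. Then $s=1$ and $q_0=q_1=1$, so $h_\beta=p_\beta$. If $g^\beta=1$
and $h_\beta=0$, then $e_\beta=1=g^\beta$ and hence $p_\beta=1$, a
contradiction.
\end{proof}

\paragraph{Rings.}
A \emph{ring} with \emph{target} $t$ is a cycle that passes through a pump
$d$, cells $g_1$ and $g_2$, a valve $\mu$ and a cell $g_3$, in this order. The
valve $\mu$ is linked to $g_2$ and $g_3$, and the other three connections
consist of copies. Predecessors and successors are taken along the cycle. The
pump has guide $t$ and feedback $\neg g_3$, and $\mu$ has guide $g_1$. The
values of $g_1$ and $g_3$ are available to other users from the copies that
follow them. Each cell is read by exactly one test.

\begin{lemma}\label{lem:ring}
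In a regular state, (i) if $g_1=g_3$, then $g_2=g_1$; and (ii) if the three
tests reading the ring are idle, then $g_1=g_2=g_3=t$.
\end{lemma}
\begin{proof}
(i) The end $g_3$ of $\mu$ equals its guide, so $\mu=g_1$. Thus the
predecessor and the successor of $g_2$ both show $g_1$.

(ii) By Lemma~\ref{lem:test}, each cell equals its predecessor. So
$g_2=g_1=d$, then $\mu=d$, and then $g_3=d$. If $d\ne t$, the feedback
$\neg d$ equals the guide and the rule of the pump is violated.
\end{proof}

\paragraph{The network $Q$.}
The network has a \emph{level} for each $i\in\{1,\dots,m\}$, which produces a
bit $y_i$ and a vector $z^i\in\{0,1\}^k$. Level $i$ checks the condition
\[
P_i(z,y):\qquad f_i(z)=1\quad\text{and}\quad f_j(z)\ge y_j\ \text{ for all } j<i.
\]
Take a circuit for $P_i$ and write the usual CNF formula saying that it is
evaluated correctly and outputs $1$. Besides $y_1,\dots,y_{i-1}$, this formula
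has variables $\xi_1,\xi_2,\dots$, of which the first $k$ stand for $z$ and
the others for the gates of the circuit. For every $\xi_j$ add a variable
$\xi'_j$ and two clauses expressing $\xi'_j=\xi_j$. Call the result $\Phi_i$,
and call the variables $\xi_j,\xi'_j$ \emph{local}.

Level $i$ has a \emph{variable ring} for each $j$, in which $g_1$ represents
$\xi_j$ and $g_3$ represents $\xi'_j$. It also has an \emph{occurrence ring}
for each occurrence of a local literal in a clause. Consider the following
program.
\begin{enumerate}
\item For each local variable in turn, read the cell representing it. This
makes one of its two literals false. For each occurrence of that literal, read
$g_1$ and $g_3$ of the occurrence ring, and reject if either is $1$.
\item For each clause in turn, go through its literals until one succeeds, and
reject if none does. A local literal succeeds if $g_2=1$ in its occurrence
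ring. A literal on $y_j$ succeeds if it is true, which is found by reading
$y_j$.
\item Accept.
\end{enumerate}
This is an acyclic branching program of polynomial size. The middle cells of
the variable rings are not read by it, and every other cell of the level is
read at exactly one node.

Each node is realised by a test. The input of the first test is a pump
$\rho_i$. The input of any other test is the disjunction of the outputs that
correspond to the arcs entering its node. Let $y_i$ and $\mathit{rej}_i$ be
the corresponding disjunctions for acceptance and rejection. The pump $\rho_i$
has feedback $\neg\mathit{rej}_i$. Its guide $\gamma_i$ is computed by a
circuit and equals $1$ exactly when, in every ring of the level, $g_1$ and
$g_3$ both equal the target. The middle cell of each variable ring is read by
a separate \emph{output test} with input $y_i$. The outputs $h_1$ of the first
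$k$ output tests form $z^i$.

A single circuit, the \emph{controller}, computes the targets from all the
$y_i$ and $z^i$. It sets $z^*=z^i$ for the largest $i$ with $y_i=1$, and
$z^*=0^k$ if there is no such $i$. For every level $i$ it evaluates the
circuit for $P_i$ on $(S(z^*),y)$, which assigns values to the local
variables. The target of a ring is the resulting value of its variable or
literal.

\begin{lemma}\label{lem:main}
In every regular state of $Q$, the vector $z^*$ is a local optimum of $f$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:test} and induction along the program show the following. If
$\rho_i=0$, then all tests of the program are idle and
$y_i=\mathit{rej}_i=0$. If $\rho_i=1$, then exactly one of $y_i$ and
$\mathit{rej}_i$ is $1$, according to the verdict of the program.

Suppose that $y_i=1$, so the program accepts. For every occurrence of a false
local literal it has checked that $g_1=g_3=0$, and so $g_2=0$ by
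Lemma~\ref{lem:ring}(i). The successful literal of each clause is therefore
true, and the represented assignment satisfies $\Phi_i$. In particular
$\xi_j=\xi'_j$, so the middle cell of the $j$th variable ring equals $\xi_j$.
Hence $z^i=(\xi_1,\dots,\xi_k)$ and $P_i(z^i,y)$ holds. By the choice of
$z^*$, it follows that $f_j(z^*)\ge y_j$ for all $j$. This is also true when
$y=0$.

Assume that $z^*$ is not a local optimum. Then $f(S(z^*))>f(z^*)\ge y$ as
binary numbers. At the first position $i$ where $f(S(z^*))$ and $y$ differ, we
have $y_i=0$ and $P_i(S(z^*),y)$ holds. The targets of level $i$ thus come
from a satisfying assignment of $\Phi_i$.

Since $y_i=0$, we have $\mathit{rej}_i=\rho_i$. The feedback of $\rho_i$ is
therefore $\neg\rho_i$, and its rule gives $\rho_i=\gamma_i$. If both are $0$,
then all tests of the level are idle, including the output tests.
Lemma~\ref{lem:ring}(ii) then gives $\gamma_i=1$, a contradiction. If both are
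$1$, then all cells of the level equal their targets, by the definition of
$\gamma_i$ and Lemma~\ref{lem:ring}(i). The program accepts, so $y_i=1$, again
a contradiction.
\end{proof}

Since $Q$ has cycles, we must check that the conditions on its weights can all
be met.

\begin{lemma}\label{lem:weights}
Weights for $Q$ satisfying all the conditions above can be computed in
polynomial time.
\end{lemma}
\begin{proof}
An acyclic assembly of copies, gates and tests can be weighted backwards from
its outputs. The input of a copy gets one more than the sum of its outputs. A
gate that is not a head gets $a=K$, equal to one more than its output.

Consider a test whose outputs have weight at most $\omega$. The guides have
weight $1$, so the gates $e_\beta$ and the wires serving these gates and the
guides need only constant weight. The edges leaving the heads therefore weigh
at most $\omega+O(1)$. Let $b$ be one more than the larger of the two. The
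input of the test then needs weight $\omega+O(1)$. Note that this involves the
\emph{maximum} of the two output weights and not their sum. The sources of the
data edges and of the constants are dealt with in step~5.

We use parameters $W_i$ and $D_i$, whose values are also fixed in step~5.
\begin{enumerate}
\item Give weight $W_i$ to the feedback edge of $\rho_i$ and to the wire from
which all uses of $y_i$ branch off. Weight the program backwards. Each output
of a test, and each partial disjunction, is used only once in the program.
Hence the output of $\rho_i$ gets weight at most $W_i+c_i$, where $c_i$ is
linear in the size of the program and independent of $W_i$. Give the guide of
$\rho_i$ weight $c_i+1$.
\item Weight the circuits for the $\gamma_i$ backwards. Their weights do not
depend on the parameters.
\item In each ring of level $i$, give the feedback edge weight $D_i$ and go
backwards around the cycle. Each cell adds $1$, the two links of $\mu$ are
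equal, and each copy adds $1$ plus the weight of any wire leaving the ring
there. Such wires serve only $\gamma_i$ and the guide of $\mu$. So the output
of $d$ gets weight $D_i+c$, with $c$ independent of the parameters. Give the
guide of $d$ weight $c+1$.
\item All uses of the targets now have weights. Weight the controller and then
the output tests backwards. These weights are again independent of the
parameters.
\item The bit $y_i$ is used by the controller, by the output tests of level
$i$ and by data edges in levels $j>i$. So, for $i=m,\dots,1$, we can weight
the tree distributing $y_i$ and let $W_i$ be the weight required at its root.
Next let $D_i$ be the largest weight of a data edge in level $i$, which gives
$K\le a'$ at every cell. Finally, weight the tree of constants backwards.
\end{enumerate}
Every number is obtained from earlier ones by an addition, a doubling or a
maximum, and there are polynomially many such operations. All weights thus
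have polynomially many bits.
\end{proof}

\thmFour*
\begin{proof}
Let $Q=(V,E)$ have weights $\omega$. Call its gates, switches and cells
\emph{hubs}. Hubs have degree four and all other vertices have degree at most
three. We need three properties of $Q$.
\begin{itemize}
\item[(A)] No two hubs are adjacent, and every other vertex is adjacent to at
most two hubs.
\item[(B)] Every cycle that alternates between hubs and non-hubs contains a
hub whose two edges off the cycle differ in weight by more than the weight of
one of its edges on the cycle.
\item[(C)] No non-empty sum $\pm\omega_{e_1}\pm\dots\pm\omega_{e_r}$ over
distinct edges is zero.
\end{itemize}
Property (A) holds by construction, and only valves can have two hubs as
neighbours. A cycle as in (B) therefore consists of links. No cell is linked
to two valves of the form $\mu$, so the cycle contains a valve of a test.
Hence it passes through a head along both links of that head, one of which has
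weight $b$. The other two edges of the head weigh $2b$ and less than $b$. This
proves (B).

To obtain (C), number the edges $0,\dots,|E|-1$ and replace the weight
$\omega_j$ of edge $j$ by $2^{|E|}\omega_j+2^j$. Every signed sum that was
non-zero keeps its sign. So (B) survives, and a state that is stable for the
new weights is stable for the old ones.

The instance has players $v^+$ and $v^-$ for each $v\in V$, valuation zero,
and $|L|=|R|=|V|$. A plain edge $uv$ gives the edges $u^+v^-$ and $u^-v^+$. A
negating edge gives $u^+v^+$ and $u^-v^-$. All of these have weight
$\omega_{uv}$. For every non-hub $v$ we add the edge $v^+v^-$, with a weight
larger than the total weight of $Q$. The degree is at most four and all
weights are positive.

Let $\pi$ be 2-stable. By \eqref{eq:swap}, two players on opposite sides with
positive gains would block. By symmetry we may therefore assume that \emph{no
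player on $L$ has positive gain}. Call a vertex \emph{left} or \emph{right} if
both its players are on that side, and \emph{split} otherwise. Since
$|L|=|R|$, there are as many left vertices as right ones. The players of a
non-hub that is not split have positive gain, because their heavy edge is
uncut. Hence all left vertices are hubs.

Let $v$ be left. By (A), each of its neighbours is a non-hub, and so is right
or split. Let $\theta$ be the total weight of the edges from $v$ to right
neighbours. An edge to a split neighbour contributes its weight to the gains
of $v^+$ and $v^-$ with opposite signs. The two gains are thus $\psi-\theta$
and $-\psi-\theta$, where $\psi$ is a signed sum over the edges to split
neighbours. Let $P$ be the player of $v$ with gain $|\psi|-\theta$.

If $v$ had no right neighbour, $P$ would have positive gain by (C). So let $u$
be any right neighbour. The player of $u$ adjacent to $P$ has positive gain
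and would profit from an exchange with $P$. As they do not block,
\eqref{eq:swap} gives
\begin{equation}\label{eq:left}
|\psi|\le\theta-\omega_{uv}.
\end{equation}
If $u$ were the only right neighbour, this would force $\psi=0$, contrary to
(C). So every left vertex has at least two right neighbours.

By (A), every right vertex has at most two left neighbours. The two classes
have the same size, so each vertex in either class has exactly two neighbours
in the other. If the classes are non-empty, there is therefore a cycle
alternating between left hubs and right non-hubs. Let $v$ be the hub given by
(B). Its two edges off the cycle lead to split vertices, so $|\psi|$ exceeds
the weight of one of its cycle edges. Taking $u$ at the end of the other cycle
edge contradicts \eqref{eq:left}. Thus all vertices are split.

Give $v$ the value $1$ exactly when $v^+$ is on $R$. The two edges obtained
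from $uv$ are then cut exactly when $v$ sees its own value along $uv$. If some
$v$ saw its own value on less than half of its weight, both $v^+$ and $v^-$
would profit from exchanging with each other, since an edge between them stays
cut. The state is therefore stable. After complementing it if $o=1$,
Lemmas~\ref{lem:rules} and~\ref{lem:main} give a local optimum of $f$.
\end{proof}

The proof of Theorem~\ref{thm:three} follows Poljak's plan of replacing the
weights by small integers. It uses the following form of flow decomposition.

\begin{lemma}\label{lem:kernel}
Let $B$ be a matrix with $k$ columns. Suppose that the non-zero entries of
each column are either two entries $+1$ or at most two entries $-1$. If
$B\eta=0$ has a strictly positive real solution, then it has a solution in
$\{1,\dots,2k\}^k$.
\end{lemma}
\begin{proof}
The unknowns of zero columns can be set to $1$, so assume there are none. Form
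a directed multigraph with a node $*$ and nodes $r^+,r^-$ for each row $r$. A
column with $+1$ in rows $r,s$ gives the arcs $r^-\to s^+$ and $s^-\to r^+$. A
column with $-1$ in rows $r,s$ gives $r^+\to s^-$ and $s^+\to r^-$. A column
with a single $-1$, in row $r$, gives $r^+\to *$ and $*\to r^-$.

Putting flow $\eta_j$ on both arcs of column $j$ gives a positive circulation,
so every arc lies on a simple directed cycle. For such a cycle, let
$\zeta_j\in\{0,1,2\}$ count its arcs from column $j$. Then $(B\zeta)_r$ is the
net inflow of the cycle at $r^+$ minus its net inflow at $r^-$, which is zero.
Choose one cycle through an arc of each column and add the $k$ vectors.
\end{proof}

\thmThree*
\begin{proof}
Discard edges of weight zero. Call an edge \emph{good} if it is positive and
cut, or negative and uncut. From now on $w_e$ denotes the absolute value of
the weight. Up to a constant, the utility of a player is the weight of her
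good edges. The members of a blocking pair are on opposite sides, and their
exchange changes the status of exactly those edges that have one end in the
pair. Give every player exactly three edges by adding formal edges of weight
zero with no other end.

\emph{Splitting the weights at a player.} Let $i$ have edges $a,b,c$ with
$w_a\ge w_b\ge w_c$. If $w_a\le w_b+w_c$, put $t^i_{ef}=(w_e+w_f-w_g)/2$ and
$s^i_e=0$ whenever $\{e,f,g\}=\{a,b,c\}$. Otherwise call $a$ \emph{dominant}
at $i$ and put
\[
t^i_{ab}=w_b,\quad t^i_{ac}=w_c,\quad s^i_a=w_a-w_b-w_c,\quad
t^i_{bc}=s^i_b=s^i_c=0.
\]
The subscripts of $t$ are unordered. All these numbers are non-negative, and
\begin{equation}\label{eq:split}
w_e=t^i_{ef}+t^i_{eg}+s^i_e .
\end{equation}
In particular, those involving a formal edge vanish.

\emph{Splitting the weights along an edge.} Let $e=ij$ be a real edge, and let
$f,f'$ be the other edges at $i$, with $w_f\ge w_{f'}$. Put
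$\alpha_i=t^i_{ef}$ and $\beta_i=t^i_{ef'}$. In both cases above we have
$\alpha_i\ge\beta_i$ and $s^i_{f'}=0$. By \eqref{eq:split},
\begin{equation}\label{eq:diff}
w_f-w_{f'}=\alpha_i-\beta_i+s^i_f .
\end{equation}
Define $g,g',\alpha_j,\beta_j$ in the same way at $j$. Both halves of the
vector
\[
X_e=(\alpha_i,\beta_i,s^i_e\mid\alpha_j,\beta_j,s^j_e)
\]
sum to $w_e$. We claim that $X_e$ is a non-negative combination of the
\emph{patterns}
\[
\begin{array}{llll}
(0,1,0\mid1,0,0),&(1,0,0\mid0,1,0),&(1,1,0\mid0,0,2),&(0,0,2\mid1,1,0),\\
(1,0,0\mid1,0,0),&(1,0,0\mid0,0,1),&(0,0,1\mid1,0,0),&(0,0,1\mid0,0,1).
\end{array}
\]
The halves of every pattern have equal sums. First subtract as much as
possible of the first two patterns. Suppose that the second coordinate remains
positive. Then $\alpha_i\ge\beta_i>\alpha_j\ge\beta_j$, and the remainder is
$(\alpha_i-\beta_j,\beta_i-\alpha_j,s^i_e\mid0,0,s^j_e)$. Its first coordinate
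is at least its second, so its last coordinate is at least twice its second.
The third pattern can therefore remove the second coordinate. The case in
which the fifth coordinate remains positive is symmetric. Once both are zero,
what is left is a non-negative combination of the last four patterns, because
its halves have equal sums. This proves the claim.

Put $\delta_e=\alpha_i-\beta_i+\alpha_j-\beta_j$. This expression is
non-negative on every pattern.

\emph{Small weights.} Fix such a combination for each real edge. Treat the
positive numbers $t^i_{ef}$ and the positive pattern coefficients as unknowns,
and keep the others at zero. For every real edge $e$, impose the four
equations saying that $\alpha_i,\beta_i,\alpha_j,\beta_j$ equal the
corresponding coordinates of the combination. Use the other two coordinates as
the definitions of $s^i_e$ and $s^j_e$. Define $w_e$ by \eqref{eq:split},
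which gives the same value at both ends of $e$.

The unknown $t^i_{ef}$ occurs with coefficient $+1$ in one equation for $e$
and in one for $f$. Each pattern coefficient occurs with coefficient $-1$ in
at most two equations. There are $O(n)$ unknowns, so Lemma~\ref{lem:kernel}
gives a solution in positive integers of size $O(n)$. Let $\hat w_e=O(n)$ be
the weights that it defines.

Each of the quantities $t^i_{ef}$, $s^i_e$, $w_e$ and $\delta_e$ is a linear
form in the unknowns with non-negative integer coefficients. Any such form is
positive at the new solution if and only if it is positive at the original
one. In particular, \eqref{eq:diff} holds for the new solution too. Let
$\phi(\pi)$ be the sum of $\hat w_e$ over the good edges. This is an integer
between $0$ and $O(n^2)$. It remains to show that the exchange of a blocking
pair $i,j$ increases $\phi$.

Suppose that $i$ and $j$ are not adjacent. The profit of $i$ is
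\[
\sum_e\sigma_ew_e=\sum_{\{e,f\}}(\sigma_e+\sigma_f)\,t^i_{ef}
+\sum_e\sigma_es^i_e>0 .
\]
Here the sums range over her edges, with $\sigma_e=1$ if $e$ becomes good and
$\sigma_e=-1$ otherwise. If she has no dominant edge, positivity allows at
most one sign $-1$, and all $s^i_e$ vanish. If $a$ is dominant, then
$\sigma_a=1$ and $t^i_{bc}=s^i_b=s^i_c=0$. In both cases the profit is a form
with non-negative coefficients, so it stays positive for $\hat w$. The same
holds for $j$, and $\phi$ changes by the sum of the two forms.

Suppose that $e=ij$ is an edge. Each player profits on her other two edges, so
$f$ and $g$ become good. By \eqref{eq:diff}, the sum of the two profits is
$\delta_e+s^i_f+s^j_g$, plus $2w_{f'}$ if $f'$ becomes good, plus $2w_{g'}$ if
$g'$ becomes good. This is again a form with non-negative coefficients that is
positive at the original solution. Its value at the new solution is the change
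of $\phi$, which is therefore positive.
\end{proof}

\thmLong*
\begin{proof}
The players come in couples. A couple $U$ shares two items $U^0,U^1$ and has
value $b$ when its first player holds $U^b$. We say that $U$ \emph{feeds} $V$
with weight $\omega$ if the first players are joined by an edge of weight
$\omega$, the second players are too, and $U^bV^b\in\lambda$ for $b=0,1$. Both
edges pay their weight exactly when the two values agree.

Take couples $X_0,\dots,X_k$. For $0\le i<k$, layer $i$ has four more couples
$C,Y,Z,Z'$. With $\omega=14^{k-1-i}$, its feeding relations and their weights
are
\[
X_i\xrightarrow{14\omega}C,\quad C\xrightarrow{3\omega}Y,\quad
Y\xrightarrow{2\omega}X_{i+1},\quad C\xrightarrow{10\omega}Z,\quad
Z\xrightarrow{5\omega}Z'.
\]
Join the first players of $Z$ and $X_{i+1}$ with weight $4\omega$, and make
all pairs of their items adjacent except $Z^1X_{i+1}^1$. Join the second
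players of $Z'$ and $X_{i+1}$ with weight $4\omega$, and make all pairs of
their items adjacent except $(Z')^0X_{i+1}^0$. Here a pair consists of one item
from each couple. Each of these two edges pays unless both its couples have
value $1$. There are $10k+2$ players, of degree at most three.

For every player of $C,Y,Z,Z'$, the edge from the feeding couple outweighs her
other edges. Such a couple is therefore a blocking pair whenever it disagrees
with the couple feeding it. The edges from $X_{i+1}$ to the next layer, if
any, have weight $\omega$. So if $Z=Z'$, the couple $X_{i+1}$ is a blocking
pair whenever its value differs from $Y\wedge\neg Z$.

Suppose that $X_i$ has just changed, that $C,Y,Z,Z'$ have its old value, and
that $X_{i+1}=0$. If $X_i=1$, let the couples exchange in the order
$C,Y,X_{i+1},Z,Z',X_{i+1}$. If $X_i=0$, use the order
$C,Z,Z',X_{i+1},Y,X_{i+1}$. After each of the two changes of $X_{i+1}$, treat
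the next layer recursively. Every exchange is made by a blocking pair. At the
end, $C,Y,Z,Z'$ agree with $X_i$ and $X_{i+1}=0$. Starting with $X_0=1$ and
all other values $0$, the couple $X_k$ exchanges $2^k$ times.
\end{proof}

\thmVal*
\begin{proof}
\emph{Valuations.} The players will be divided into couples $1,\dots,n/2$,
whose two members are not adjacent. A player may have a non-negative
\emph{bonus} for one of the sides. For each index $j\le n/2$ there is one item
in $L$ and one in $R$. A player of couple $j$ values an item of index $j'$ at
$\Lambda(n-|j-j'|)$ plus her bonus for its side, where $\Lambda$ exceeds the
sum of all weights and bonuses.

In a 2-stable allocation every couple holds the items of its own index. The
argument is a familiar one for single-peaked preferences; compare
\cite{DBCM15}. Suppose otherwise, and let $j_1<\dots<j_s$ be the indices at
which some item has a misplaced holder. The own index of each misplaced player
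is among them. So the misplaced holders at $j_1$ want a higher index, and
those at $j_s$ want a lower one. Let $j_t$ be the first index with a holder
who wants a lower one. She and a misplaced holder at $j_{t-1}$ both move
closer to their own indices by exchanging, so they block.

Call a player \emph{restless} if her gain, plus the change in her bonus on
changing sides, is positive. Thus, in a 2-stable allocation, the members of
each couple are on opposite sides and are not both restless.

\emph{Players for the network.} We use the notation $v^+,v^-$ from the proof
of Theorem~\ref{thm:four}, with the same rule for edges. The value of $v$ is
$1$ when $v^+$ is on $R$, or when $v^-$ is on $L$. Delete $o$ and the tree of
constants. Replace every edge that showed a constant by a bonus of the same
size for the side that represents this constant.

Each vertex $v$ on the cycle of a ring is represented by the couple
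$\{v^+,v^-\}$, and each edge of the cycle gives two edges as before. Wires
leaving the ring start at $v^+$. The guides of $d$ and $\mu$ are supplied
twice, once to each player. Every other vertex is represented by a single
player. In a test reading a cell $g$, we choose the players and links of the
path
\[
g^+,\ p_1^-,\ h_1^+,\ q_1^-,\ s^+,\ q_0^-,\ h_0^+,\ p_0^-,\ g^-.
\]
This agrees with the rule for edges, since only the last link is negating. A
test reading some $y_j$ uses the same seven inner players. For the remaining
vertices we choose $v^+$.

The player $g^+$ has no edge to $p_0$. She receives instead the bonus that
this edge would give if $p_0$ had the constant value $0$. In the same way,
$g^-$ receives the bonus corresponding to $p_1=0$.

Each switch, each valve of a test and each pump $\rho_i$ gets a new player as
its partner. The partner stands for the same vertex with the opposite sign.
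Her only edge is a new wire of weight $1$, carrying the input of the switch or
the guide of the valve or pump.

We choose the weights as in Lemma~\ref{lem:weights}, with the additional wires
included. That proof still applies. The second guide of a ring pump only adds
a use of the target, which is handled in step~4, and all other new wires have
constant weight.

\emph{Relays.} Multiply all weights and bonuses by $100$. Consider a wire that
is not on the cycle of a ring, and let $\omega$ be its new weight. Replace it
by a path through one or two new players, called \emph{relays}. From the
sender to the receiver, the weights are $\omega+5,\omega$ or
$\omega+10,\omega+5,\omega$. Choose the number of relays so that the following
holds: if each relay is on the side opposite to her predecessor, then the last
edge is cut exactly when the receiver sees its own value along the original
wire. Adding a relay reverses the condition, so one of the two choices works.

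For every relay $c$, add a partner $\bar c$, a further couple $\{b,\bar b\}$,
and the path $c,b,\bar c,\bar b$ with weights $4,3,2$. The only players still
without partners are those of the copies and gates outside the rings. For each
such player $u$, choose an outgoing wire and let $c$ be its first relay. Give
$u$ a partner $\bar u$, joined with weight $1$ to the player $\bar b$ that
belongs to $c$. Now every player is in a couple, partners are not adjacent,
all weights are positive and all degrees are at most three.

\emph{Correctness.} Fix a 2-stable allocation and a relay $c$. If $b$ were on
the side of $c$, then $\bar b$ would be on the side of $\bar c$. The gains of
$b$ and $\bar b$ would be at least $4-3$ and $2-1$, so both would be restless.
Hence $b$ is on the side of $\bar c$, and $\bar b$ is on the side of $c$. Then
$\bar c$ has gain $3-2$, so $c$ is not restless. The incoming edge of $c$
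outweighs her other two edges, so she is opposite to her predecessor. All
wires therefore transmit the intended values.

Let $u$ be the player of a copy or gate outside the rings, and let $c$ be her
chosen relay. The players $c$, $\bar b$ and $\bar u$ are all opposite to $u$.
Hence $\bar u$ is restless and $u$ is not.

Give the deleted vertices their constant values, and suppose that the rule of
some vertex $v$ is violated. By Lemma~\ref{lem:rules}, the prescribed value
has a weighted majority at $v$ whatever is seen on its outputs. After scaling
the margin is at least $100$, and the relays have added at most $20$ to the
outputs. So if $v$ is outside the rings, its player is restless. We have just
excluded this for copies and gates. If $v$ is a switch, valve or pump, then it
differs from its input or guide, so the partner is restless as well, which is
impossible.

If $v$ is a copy, valve or pump on a ring, the same majority makes both its
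players restless. Finally, let $v$ be a cell. If $p_0=p_1=0$, the bonuses of
$v^+$ and $v^-$ act exactly as the missing edges would. If the successor
equals the predecessor, these two edges outweigh the remaining link and the
bonus together. In either case both players are restless, which is again
impossible.

The state is therefore regular, and Lemma~\ref{lem:main} gives a local optimum
of $f$.
\end{proof}

\end{document}
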